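# A FIRST-ORDER PROOF OF THE SECOND-ORDER MAXIMUM PRINCIPLE UNDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise second-order maximum principle of Frankowska, Hoehener and Tonon for control systems is proved without second-order tangents or second derivatives. The dynamics are measurable in time, Lipschitz in the state and differentiable in the state near the optimal process. The multiplier rule and the normality criterion follow from one variation of the control and one separation argument, provided the Clarke tangent cones to the state constraint have nonempty interior. Ekeland's principle extends them to arbitrary closed endpoint constraints. The accompanying primal inequality is proved under the original inward pointing condition, for an initial set contained in the state constraint. An example shows that this inclusion, tacit in the original proof, cannot simply be omitted.

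*2020 Mathematics Subject Classification:* 49K15, 49J53.
*Key words:* optimal control, state constraints, maximum principle, critical directions.

**1. Introduction.** This note gives a short proof of the second-order maximum principle of Frankowska, Hoehener and Tonon [5, Theorems 5.10 and 6.9]. The idea is best seen on the abstract problem
$$\min_{c\in C}\phi(c),$$
where $\phi$ is a $C^1$ function on a Banach space. Let $\bar c$ be a minimizer and $y$ a tangent direction with $\phi'(\bar c)y=0$. Points $c_h=\bar c+hy+o(h)$ are then feasible and optimal up to an error $\varepsilon_h=o(h)$. Choose a step $s_h$ with
$$\varepsilon_h\ll s_h\ll h.$$
If $c_h+s_hw$ lies within $o(s_h)$ of $C$, then $\phi'(\bar c)w\ge0$. Neither $\phi''$ nor the curvature of $C$ is involved. Nevertheless the conclusion may go beyond the usual first-order rule, because more variations $w$ may be available at $c_h$ than at $\bar c$.

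In optimal control the additional variations are easy to find. Along a trajectory $\bar x+hy+o(h)$, the convexified system has velocities $\dot{\bar x}+hv+o(h)$ for every $v$ in the derivative of the velocity set in the direction $y$. Using them during a fraction $s/h$ of the time moves the trajectory by an amount of order $s$. The classical proof of the maximum principle, carried out with these variations, gives the second-order one.

The proof in [5] proceeds differently. It develops a calculus of second-order tangents and a second-order variational inclusion, which rests on the neighbouring trajectory and constrained relaxation theorems of [7]. The multipliers are then taken from the duality argument of [15]. Later, Frankowska and Osmolovskii [8] obtained second-order conditions by direct separation, for constraints given by finitely many inequalities and still through a second-order linearization. Ioffe [12] obtained second-order conditions by a reduction to unconstrained problems. None of these results is used below, nor is the maximum principle itself. Apart from standard real and functional analysis, we need only the facts stated in Section 2 and, for endpoint constraints, Ekeland's principle.

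The theorem of [5] has three assertions: a primal inequality, the existence of multipliers, and a normality criterion. We prove the last two under weaker hypotheses, and in particular without the inward pointing condition. The primal inequality, as printed, is false when the initial set $K_0$ is not contained in the state constraint $K$ (Remark 5.2). We prove it under the inward pointing condition and the inclusion $K_0\subset K$, which the proof in [5] uses tacitly. The integral conditions of [5] and its versions for differential inclusions are not considered.

Several ingredients are borrowed. Separation from an open cone of strictly feasible descent directions goes back to Dubovitskii and Milyutin [3]. Variations of a control on a diffuse set of small measure are classical, see [13], and relaxation with a time-dependent tolerance occurs in [11]. Section 4 follows the scheme of [9, 7, 6], in which outward velocities are replaced by inward ones for a short time. Section 6 uses Ekeland's metric on controls [4], in the spirit of the directional optimality conditions of mathematical programming [10].

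Section 2 contains the assumptions and two elementary lemmas. The variations are constructed in Section 3. Section 4, needed only for the primal inequality, explains how to restore the state constraint. The theorem is stated and proved in Section 5, and endpoint constraints are added in Section 6.

**2. Preliminaries.** Let $K_0,K\subset\mathbb R^n$ be closed and $\varphi:\mathbb R^n\to\mathbb R$ be of class $C^1$. A *control* is a measurable selection $u$ of $U:[0,1]\rightsquigarrow\mathbb R^m$. A *process* is a pair $(x,u)$ with $x$ absolutely continuous and $\dot x=f(t,x,u)$ a.e., and $x$ is then called a *trajectory*. Consider the problem
$$\text{minimize }\varphi(x(1))\text{ over processes with }x(0)\in K_0\text{ and }x([0,1])\subset K.\tag{1}$$
We fix a feasible process $(\bar x,\bar u)$. It is a *strong local minimizer* if it is optimal among the feasible processes whose trajectories are uniformly close to $\bar x$. Put
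$$\tilde F(t,x)=f(t,x,U(t)),\qquad F(t,x)=\operatorname{co}\tilde F(t,x),\qquad \rho(x)=\max_t\operatorname{dist}_K(x(t)).$$
Estimates $o(\cdot)$ and $O(\cdot)$ for arcs are uniform in time, and $\overline B$ is the closed unit ball.

For a closed set $S$, we denote by $T^\flat_S(x)$ the adjacent cone, which consists of the $v$ with $\operatorname{dist}_S(x+hv)=o(h)$ as $h\to0+$. The Clarke tangent cone $C_S(x)$ consists of the $v$ with $\operatorname{dist}_S(x_i+s_iv)=o(s_i)$ whenever $S\ni x_i\to x$ and $s_i\to0+$. It is a closed convex cone. Its polar is $N_S(x)$, and $N^1_S(x)$ is the set of unit vectors of $N_S(x)$. Thus $v\in\operatorname{int}C_S(x)$ if and only if $\langle\zeta,v\rangle<0$ for all $\zeta\in N^1_S(x)$. For $x\in\partial K$ let
$$\sigma_x(v)=\max_{\zeta\in N^1_K(x)}\langle\zeta,v\rangle .$$
This function is sublinear and $1$-Lipschitz.

The following assumptions of [5] are in force throughout.

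**(H1)** $U$ is measurable with closed nonempty values. The map $f$ is measurable in $t$ and continuous in $(x,u)$. The map $\tilde F$ has closed values and is locally bounded at the points of $[0,1]\times\partial K$. For $u\in U(t)$ we have $|f(t,x,u)|\le a_1(t)(1+|x|)$, and $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $R\overline B$ for each $R>0$, with $a_1$ and $k_R$ integrable.

**(H2)** For a.e. $t$, $f_x(t,\cdot,\cdot)$ exists and is continuous near $(\bar x(t),\bar u(t))$.

We write $A(t)=f_x(t,\bar x(t),\bar u(t))$. The inward pointing condition of [5, 7] is assumed only where stated.

**(IPC)** For each $(t,x)\in[0,1]\times\partial K$ there is a null set $\Omega$ such that, for every $v\in\operatorname{Limsup}\tilde F(t',x')$ with $\sigma_x(v)\ge0$, some $v'\in\operatorname{Liminf}F(t',x')$ satisfies $\sigma_x(v'-v)<0$. Both limits are taken as $(t',x')\to(t,x)$ with $t'\notin\Omega$.

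Under (IPC), either $v$ or $v'-v$ lies in $\operatorname{int}C_K(x)$, so this interior is nonempty.

All our assertions are local around $\bar x$. After composing $f(t,\cdot,u)$ with the projection onto a large ball, we may therefore suppose that $f(t,\cdot,u)$ is $k(t)$-Lipschitz and bounded by $k(t)$ on $\mathbb R^n$, with $k$ integrable. Put $\Lambda=\exp\|k\|_1$. Let $x$ be the trajectory with control $u$ and $x(a)=\xi$. For $z$ continuous and $\omega$ nondecreasing, Gronwall's lemma gives
$$\Big|z(t)-\xi-\int_a^tf(\tau,z,u)\,d\tau\Big|\le\omega(t)\ \ \forall t\quad\Longrightarrow\quad|x(t)-z(t)|\le\Lambda\omega(t)\ \ \forall t.\tag{2}$$

We use the measurable selection theorems of [1, Chapter 8] and three classical facts.

* Aumann's theorem [2]: a measurable, integrably bounded map with closed nonempty values in $\mathbb R^d$ has the same set-valued integral over an interval as its convex hull.
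* If $x_i\notin S$, $x_i\to x\in S$, and $\xi_i$ is a point of $S$ nearest to $x_i$, then every cluster point of $(x_i-\xi_i)/|x_i-\xi_i|$ lies in $N^1_S(x)$, see [1, Chapter 4].
* Rockafellar's theorem [14, Theorem 2]: $v\in\operatorname{int}C_S(x)$ if and only if, for some $r>0$,
$$\big(S\cap(x+r\overline B)\big)+[0,r]\,(v+r\overline B)\subset S.\tag{3}$$

By a finite covering, one $r$ in (3) serves for all $v$ in a compact subset of $\operatorname{int}C_S(x)$.

**Lemma 2.1.** *Let $x_i,x_i',w$ be continuous arcs and $s_i\to0+$, with $x_i\to\bar x$ uniformly, $\rho(x_i)=o(s_i)$ and $x_i'=x_i+s_iw+o(s_i)$. If $w(t)\in C_K(\bar x(t))$ for all $t$, then $\rho(x_i')=o(s_i)$. If $w(t)\in\operatorname{int}C_K(\bar x(t))$ for all $t$, then $\rho(x_i')=0$ for large $i$.*

*Proof.* Let $t_i$ realize the maximum in $\rho(x_i')$. It suffices to consider subsequences along which $t_i\to t$. Then $x_i'(t_i)=\xi_i+s_iw_i$ with $K\ni\xi_i\to\bar x(t)$ and $w_i\to w(t)$. Apply the definition of $C_K$ in the first case and (3) in the second. □

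**Lemma 2.2.** *Let $(x,u)$ be a process on $[a,b]\subset[0,1]$, let $g(t)\in F(t,x(t))$ be measurable, and let $\theta\in[0,1]$, $\eta>0$. There is a control $u'$ with $\operatorname{meas}\{u'\ne u\}\le\theta$ and*
$$\Big|\int_a^t\big(f(\tau,x,u')-\dot x-\theta(g-\dot x)\big)\,d\tau\Big|\le\eta(t-a)\qquad\forall\,t\in[a,b].$$

*Proof.* Divide $]a,b]$ into intervals $]\alpha,\beta]$, accumulating only at $a$, such that $2\int_\alpha^\beta k\le\eta(\alpha-a)$. The function $(\dot x+\theta(g-\dot x),\theta)$ is a selection of the convex hull of
$$\Phi(t)=\{(\dot x(t),0)\}\cup\big(\tilde F(t,x(t))\times\{1\}\big).$$
By Aumann's theorem, some selection $(v,\chi)$ of $\Phi$ has the same integral on each of these intervals. Put $u'=u$ where $\chi=0$, and elsewhere select $u'$ with $f(t,x,u')=v$. The set $\{\chi=1\}$ has measure $\theta(b-a)$. For $t\in\,]\alpha,\beta]$, only $]\alpha,t]$ contributes to the integral in the statement, and the integrand is bounded by $2k$. □

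**3. Variations along a critical direction.**

**Definition.** *An absolutely continuous arc $y$ is a* critical direction *if*

(C1) *$y(0)\in T^\flat_{K_0}(\bar x(0))$, $\ \rho(\bar x+hy)=o(h)$ and $\langle\nabla\varphi(\bar x(1)),y(1)\rangle=0$;*

(C2) *for a.e. $t$ there are $u_h\in U(t)$ tending to $\bar u(t)$ as $h\to0+$, such that*
$$f(t,\bar x(t)+hy(t),u_h)=\dot{\bar x}(t)+h\dot y(t)+o(h).$$

**Remark 3.1.** Every $y$ allowed in [5, Theorem 5.10] is critical. In the notation of that paper, $y\in\mathcal V^{(1)}(\bar x)$ and $\langle\nabla\varphi(\bar x(1)),y(1)\rangle=0$ give (C1). The hypothesis $\mathcal V_C^{(2)}(\bar x,y)\neq\emptyset$ requires $\mathcal F_C(y;t)\ne\emptyset$ a.e., which gives (C2) with remainder $O(h^2)$.

Fix a critical direction $y$. The adjacent derivative $d_xF(t,\bar x(t),\dot{\bar x}(t))(y(t))$ is the set
$$D(t)=\big\{v:\ \operatorname{dist}_{F(t,\bar x(t)+hy(t))}(\dot{\bar x}(t)+hv)=o(h)\big\}.$$
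It is the zero set of $\limsup_{h\to0+}h^{-1}\operatorname{dist}_{F(t,\bar x+hy)}(\dot{\bar x}+hv)$, a function which is measurable in $t$, and convex and $1$-Lipschitz in $v$. Hence $D$ is measurable with closed convex values, and $\dot y(t)\in D(t)$ by (C2). Let $\mathcal E(t)$ be the tangent cone to $D(t)$ at $\dot y(t)$, that is, the closure of the increasing union $\bigcup_{c>0}c\,(D(t)-\dot y(t))$.

Denote by $\mathcal W$ the convex cone of absolutely continuous solutions of
$$\dot w(t)\in A(t)w(t)+\mathcal E(t)\ \text{ a.e.},\qquad w(0)\in C_{K_0}(\bar x(0)).$$
Let $\mathcal W_0$ consist of those solutions for which $\dot w-Aw=c(v-\dot y)$, with $c>0$ constant and $v$ an integrable selection of $D$. Then $\mathcal W_0$ is uniformly dense in $\mathcal W$. Indeed, the projection of $e(t)=\dot w(t)-A(t)w(t)$ onto $c(D(t)-\dot y(t))$ is bounded by $|e(t)|$ and tends to $e(t)$ as $c\to\infty$, so it converges to $e$ in $L^1$.

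Fix $h_i\to0+$. We say that processes $(x_i,u_i)$ *follow* $y$ if
$$x_i(0)\in K_0,\qquad x_i=\bar x+h_iy+o(h_i),\qquad u_i\to\bar u\ \text{ in measure}.$$

**Lemma 3.2.** *There are processes which follow $y$.*

*Proof.* Put $z_i=\bar x+h_iy$, and select measurably a point $u_i(t)$ minimizing
$$|u-\bar u(t)|+h_i^{-1}|f(t,z_i(t),u)-\dot z_i(t)|$$
over $u\in U(t)$. The minimum tends to $0$ a.e. by (C2). Taking $u=\bar u(t)$ shows that it is at most $k|y|+|\dot y|$, so it tends to $0$ in $L^1$. By (C1) there are $\xi_i\in K_0$ with $\xi_i=z_i(0)+o(h_i)$. Now apply (2). □

The next lemma is the main step.

**Lemma 3.3.** *Let $(x_i,u_i)$ follow $y$, let $0<s_i=o(h_i)$, and let $w\in\mathcal W$. There are processes $(x_i',u_i')$ with*
$$x_i'(0)\in K_0,\qquad x_i'=x_i+s_iw+o(s_i).\tag{4}$$
*If $w\in\mathcal W_0$, one can also arrange $\operatorname{meas}\{u_i'\ne u_i\}=O(s_i/h_i)$, so that $(x_i',u_i')$ follow $y$.*

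*Proof.* Property (4) says that the uniform distance from $x_i+s_iw$ to the trajectories starting in $K_0$ is $o(s_i)$. It passes to uniform limits of $w$. We may thus assume $w\in\mathcal W_0$, say $\dot w-Aw=c(v-\dot y)$.

Let $g_i(t)$ be the projection of $\dot{\bar x}(t)+h_iv(t)$ onto $F(t,x_i(t))$. Since $v(t)\in D(t)$ and $F(t,\cdot)$ is $k(t)$-Lipschitz, $h_i^{-1}|g_i-\dot{\bar x}-h_iv|$ tends to $0$ a.e. It is bounded by $|v|+k\sup_j h_j^{-1}\|x_j-\bar x\|_\infty$, so it tends to $0$ in $L^1$. Therefore
$$\int_0^t(g_i-\dot x_i)\,d\tau=h_i\int_0^t(v-\dot y)\,d\tau+o(h_i).$$
For large $i$, Lemma 2.2 with $\theta=cs_i/h_i$ and $\eta=s_i^2$ gives a control $u_i'$ with $\operatorname{meas}\{u_i'\ne u_i\}\le cs_i/h_i$ and
$$\int_0^tf(\tau,x_i,u_i')\,d\tau=\int_0^t\big(\dot x_i+s_i(\dot w-Aw)\big)\,d\tau+o(s_i).$$

Put $z_i=x_i+s_iw$. As $u_i'\to\bar u$ in measure, (H2) shows that
$$s_i^{-1}\big(f(\cdot,z_i,u_i')-f(\cdot,x_i,u_i')\big)\to Aw$$
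in measure. These quotients are bounded by $k\|w\|_\infty$, so they converge in $L^1$. Consequently
$$\int_0^tf(\tau,z_i,u_i')\,d\tau=z_i(t)-z_i(0)+o(s_i).$$
Since $w(0)\in C_{K_0}(\bar x(0))$, there are $\xi_i\in K_0$ with $\xi_i=z_i(0)+o(s_i)$. Apply (2) once more. □

We now choose the step. With $(x_i,u_i)$ from Lemma 3.2, put
$$\varepsilon_i=h_i^2+\rho(x_i)+|\varphi(x_i(1))-\varphi(\bar x(1))|,\qquad s_i=\sqrt{h_i\varepsilon_i}.\tag{5}$$
By (C1), $\varepsilon_i=o(h_i)$. Hence $s_i=o(h_i)$ and $\varepsilon_i=o(s_i)$. For every $w\in\mathcal W$, Lemma 2.1 therefore applies to the trajectories $x_i'$ of Lemma 3.3, and since $\varphi$ is $C^1$,
$$\varphi(x_i'(1))=\varphi(\bar x(1))+s_i\langle\nabla\varphi(\bar x(1)),w(1)\rangle+o(s_i).\tag{6}$$

**4. Restoring the state constraint.** The following estimate is known [7]. We prove it in order to keep the primal inequality self-contained. It plays no part in the construction of the multipliers.

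**Proposition 4.1.** *Assume* (IPC). *There are $L,\delta>0$ such that, for every trajectory $\hat x$ with $\hat x(0)\in K$ and $\|\hat x-\bar x\|_\infty\le\delta$, some trajectory $x$ satisfies*
$$x(0)=\hat x(0),\qquad\rho(x)=0,\qquad\|x-\hat x\|_\infty\le L\rho(\hat x).$$

*Proof. Step 1: localization.* It suffices to find, for each $t_0\in[0,1]$, a neighbourhood $J$ of $t_0$ such that the statement holds on every interval $[a,b]\subset J$. Indeed, we may then divide $[0,1]$ into finitely many such intervals and correct $\hat x$ on each in turn, keeping the old control at later times. By (2), each correction moves the trajectory by at most a constant times the current violation of the constraint. All displacements and violations thus remain $O(\rho(\hat x))$. As $\rho(\hat x)\le\delta$, every correction is permitted if $\delta$ is small.

The local statement is trivial if $x_0=\bar x(t_0)$ is interior to $K$. Let $x_0\in\partial K$ and write $\sigma=\sigma_{x_0}$.

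*Step 2: inward velocities.* There are $M\ge1$ and $\gamma\in\,]0,1[$ such that, for a.e. $t$ with $|t-t_0|\le\gamma$ and all $x$ with $|x-x_0|\le\gamma$, we have $F(t,x)\subset M\overline B$ and every $v\in\tilde F(t,x)$ satisfies
$$\sigma(v)\le-\gamma\qquad\text{or}\qquad\sigma(v'-v)\le-\gamma\ \text{ for some }v'\in F(t,x).\tag{7}$$
The bound comes from (H1). If (7) failed for every $\gamma=1/j$, we could find offending $v_j\in\tilde F(t_j,x_j)$ with $t_j\notin\Omega\cup\{t_0\}$ and $(t_j,x_j)\to(t_0,x_0)$. Along a subsequence, $v_j\to v$ with $\sigma(v)\ge0$. Then (IPC) gives $v_j'\in F(t_j,x_j)$ with $\lim\sigma(v_j'-v_j)<0$, a contradiction.

The closed convex cone
$$P=\{d:\ 2M\sigma(d)+\gamma|d|\le0\}$$
contains every $d$ with $|d|\le2M$ and $\sigma(d)\le-\gamma$. We claim that, for $(t,x)$ as above,
$$\forall\,v\in F(t,x)\ \ \exists\,g\in F(t,x):\qquad g-v\in P,\quad\sigma(g)\le-\gamma.\tag{8}$$
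Let $g$ minimize $\sigma$ on the compact set $F(t,x)\cap(v+P)$. Write it as a convex combination $\sum c_jv_j$ with $c_j>0$ and $v_j\in\tilde F(t,x)$. If $\sigma(g)>-\gamma$, then $\sigma(v_j)>-\gamma$ for some $j$. With $v_j'$ from (7), the point $g+c_j(v_j'-v_j)$ lies in the same compact set and has a smaller value of $\sigma$. This proves (8).

*Step 3: the correction.* The unit vectors of $P$ form a compact subset of $\operatorname{int}C_K(x_0)$. By (3) there is $r\in\,]0,\gamma]$ such that
$$\xi+d+r|d|\overline B\subset K\qquad\text{for }\xi\in K,\ |\xi-x_0|\le r,\ d\in P,\ |d|\le r.\tag{9}$$
Take $\delta=r^2/4$. Choose an interval $J$ of length at most $r/M$ such that $|\bar x-x_0|\le r/2$ on $J$ and $\Lambda\int_Jk\le r\gamma/(4M)$.

Let $\hat x$ be as in the statement, on $[a,b]\subset J$. We may assume that its violation $\hat\rho=\max_{[a,b]}\operatorname{dist}_K(\hat x)$ is positive. Note that $\hat\rho\le\delta$, and that $\hat x(t)$ and its nearest points in $K$ lie within $r$ of $x_0$.

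Select measurably $g(t)$ as in (8), with $x=\hat x(t)$ and $v=\dot{\hat x}(t)$. Let $t_*$ be the first time at which $|\int_a^t(g-\dot{\hat x})|=2\hat\rho/r$, or $t_*=b$ if there is none. Put
$$d(t)=\int_a^{\min(t,t_*)}(g-\dot{\hat x})\,d\tau\in P,\qquad z=\hat x+d,\qquad\beta(t)=\min\{r\gamma(t-a),\hat\rho\}.$$
Since $|d(t)|\le\min\{2M(t-a),2\hat\rho/r\}$, we have $\Lambda\int_a^tk|d|\le\beta(t)/2$. Apply Lemma 2.2 along $\hat x$ to the selection $\dot z$, with $\theta=1$ and $\eta=\min\{r\gamma,\hat\rho\}/(2\Lambda)$. The resulting control $u$ satisfies
$$\Big|z(t)-\hat x(a)-\int_a^tf(\tau,z,u)\,d\tau\Big|\le\eta(t-a)+\int_a^tk|d|\le\beta(t)/\Lambda .$$
By (2), its trajectory $x$ from $\hat x(a)$ obeys $|x-z|\le\beta$. In particular $|x-\hat x|\le(1+2/r)\hat\rho$. It remains to check the constraint.

If $t\le t_*$, then $e=\int_a^tg$ lies in $P$, and $\gamma(t-a)\le-\sigma(e)\le|e|\le r$. Hence $x(t)\in\hat x(a)+e+r|e|\overline B\subset K$ by (9).

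If $t>t_*$, then $r|d(t)|=2\hat\rho$ and $|d(t)|\le r$. With $\xi\in K$ nearest to $\hat x(t)$, (9) gives $x(t)\in\xi+d(t)+2\hat\rho\,\overline B\subset K$. □

**5. The second-order maximum principle.** By Remark 3.1, and because (IPC) makes $\operatorname{int}C_K$ nonempty, the next result contains [5, Theorem 5.10], subject to the correction in Remark 5.2.

**Theorem 5.1.** *Assume* (H1) *and* (H2). *Let $(\bar x,\bar u)$ be a strong local minimizer of* (1) *with $\operatorname{int}C_K(\bar x(t))\ne\emptyset$ for all $t$, and let $y$ be a critical direction.*

**(a)** *There exist $\lambda\in\{0,1\}$, an absolutely continuous arc $p$, a finite Borel measure $\mu\ge0$ on $[0,1]$ and a Borel map $\nu$ with $\nu(t)\in N_K(\bar x(t))\cap\overline B$ $\mu$-a.e., having the following properties. Put $\psi(0)=0$ and $\psi(t)=\int_{[0,t]}\nu\,d\mu$ for $t>0$. Then $(p,\psi,\lambda)\ne0$ and*

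(i) $-\dot p=A^*(p+\psi)$ *a.e.;*

(ii) $p(0)\in N_{K_0}(\bar x(0))$;

(iii) $-p(1)=\lambda\nabla\varphi(\bar x(1))+\psi(1)$;

(iv) $\langle p(t)+\psi(t),\dot{\bar x}(t)\rangle=\max_{u\in U(t)}\langle p(t)+\psi(t),f(t,\bar x(t),u)\rangle$ *a.e.;*

(v) $\langle p(t)+\psi(t),\dot y(t)\rangle=\max_{v\in D(t)}\langle p(t)+\psi(t),v\rangle$ *a.e.*

**(b)** *If some $z\in\mathcal W$ satisfies $z(t)\in\operatorname{int}C_K(\bar x(t))$ for all $t$, then* (a) *holds with $\lambda=1$.*

**(c)** *If* (IPC) *holds and $K_0\subset K$, then $\langle\nabla\varphi(\bar x(1)),w(1)\rangle\ge0$ for every $w\in\mathcal W$ with $w(t)\in C_K(\bar x(t))$ for all $t$.*

*Proof. Step 1: separation.* The set
$$\Sigma=\{(t,\zeta):\ t\in[0,1],\ \zeta\in N^1_K(\bar x(t))\}$$
is compact. Indeed, let $\Sigma\ni(t_i,\zeta_i)\to(t,\zeta)$ and $v\in\operatorname{int}C_K(\bar x(t))$. By (3), $v\in C_K(\bar x(t_i))$ for large $i$, so $\langle\zeta,v\rangle\le0$. Such $v$ are dense in $C_K(\bar x(t))$, whence $(t,\zeta)\in\Sigma$.

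Call a continuous arc $w$ a *descent direction* if
$$\langle\nabla\varphi(\bar x(1)),w(1)\rangle<0\qquad\text{and}\qquad\langle\zeta,w(t)\rangle<0\quad\forall\,(t,\zeta)\in\Sigma.$$
No $w\in\mathcal W$ is a descent direction. Otherwise, by Lemma 2.1 and (6), the trajectories $x_i'\to\bar x$ would be feasible and cheaper than $\bar x$ for large $i$.

The linear map sending $w$ to the two left-hand sides above thus sends $\mathcal W$ to a convex cone in $\mathbb R\times C(\Sigma)$ that misses the open cone of strictly negative pairs. The Hahn–Banach and Riesz theorems give $\lambda\ge0$ and a finite measure $\pi\ge0$ on $\Sigma$, not both zero, such that
$$\lambda\langle\nabla\varphi(\bar x(1)),w(1)\rangle+\int_\Sigma\langle\zeta,w(t)\rangle\,d\pi\ge0\qquad\forall\,w\in\mathcal W.\tag{10}$$
Rescale so that $\lambda\in\{0,1\}$. If $\lambda=0$, the arc $z$ of (b) violates (10). So (b) will follow from the construction below.

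*Step 2: the adjoint state.* Disintegrate $\pi=\pi_t(d\zeta)\,\mu(dt)$, where $\pi_t$ is a probability on $N^1_K(\bar x(t))$ for $\mu$-a.e. $t$. Put $\nu(t)=\int\zeta\,\pi_t(d\zeta)\in N_K(\bar x(t))\cap\overline B$. This vector is nonzero $\mu$-a.e., since its product with any $v\in\operatorname{int}C_K(\bar x(t))$ is negative. Hence $\psi=0$ only if $\pi=0$, and so $(\psi,\lambda)\neq0$.

Define $p$ by (i) and (iii), and put $q=p+\psi$. By Fubini's theorem and (i),
$$\int_\Sigma\langle\zeta,w(t)\rangle\,d\pi=\langle\psi(1),w(1)\rangle-\int_0^1\langle\psi,\dot w\rangle\,dt,\qquad\frac{d}{dt}\langle p,w\rangle=\langle p,\dot w\rangle-\langle q,Aw\rangle .$$
With (iii), inequality (10) becomes
$$\langle p(0),w(0)\rangle+\int_0^1\langle q,\dot w-Aw\rangle\,dt\le0\qquad\forall\,w\in\mathcal W.$$
Taking $\dot w=Aw$ gives (ii). Next take $w(0)=0$ and $\dot w=Aw+e$, where $e(t)$ is the projection of $q(t)$ onto the cone $\mathcal E(t)$. Since $\langle q,e\rangle=|e|^2$, we get $e=0$ a.e. Thus $q(t)$ is polar to $\mathcal E(t)$, which is (v).

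For $v\in F(t,\bar x(t))$, we have at time $t$
$$\dot{\bar x}+h(\dot y+v-\dot{\bar x})=(1-h)(\dot{\bar x}+h\dot y)+h(v+h\dot y).$$
The points $\dot{\bar x}+h\dot y$ and $v+h\dot y$ lie within $o(h)$ and $O(h)$, respectively, of the convex set $F(t,\bar x+hy)$. Therefore $\dot y+v-\dot{\bar x}\in D(t)$, and (iv) follows from (v).

*Step 3: the primal inequality.* For $w$ as in (c), Lemma 2.1 gives $\rho(x_i')=o(s_i)$, and $x_i'(0)\in K_0\subset K$. Proposition 4.1 provides feasible trajectories $\tilde x_i=x_i'+o(s_i)$. By optimality and (6),
$$0\le\varphi(\tilde x_i(1))-\varphi(\bar x(1))=s_i\langle\nabla\varphi(\bar x(1)),w(1)\rangle+o(s_i).$$
Divide by $s_i$ and let $i\to\infty$. □

**Remark 5.2.** The inclusion $K_0\subset K$ is absent from the statement in [5]. It is used in Theorem 3.3 of that paper, where trajectories in $K$ are required to start from prescribed points of $K_0$. Without it, (c) can fail. In $\mathbb R^2$, take
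$$f=(0,u),\quad U=[-1,1],\quad K=\{x_2\ge0\},\quad K_0=\{x_2\le-x_1^2\},\quad\varphi(x)=x_1.$$
Every feasible trajectory starts at the origin and has $x_1\equiv0$, so $(\bar x,\bar u)=(0,0)$ is optimal. Condition (IPC) holds with $v'=(0,1)$. The other hypotheses of [5, Theorem 5.10] hold with $y=0$ and the zero second-order variation. Yet $w\equiv(-1,0)$ belongs to $\mathcal W$, takes values in $C_K(0)$, and has $\langle\nabla\varphi(0),w(1)\rangle=-1$.

Replacing $K_0$ by $K_0\cap K$ does not change problem (1), and the proof needs the inclusion only near $\bar x(0)$.

**6. Endpoint constraints.** Add to (1) the constraint $x(1)\in K_1$, where $K_1$ is closed. The hypotheses of [5, Theorem 6.9] provide a second-order tangent to $K_1$ at $(\bar x(1),y(1))$, and so imply $y(1)\in T^\flat_{K_1}(\bar x(1))$. This weaker condition suffices.

**Theorem 6.1.** *Assume* (H1) *and* (H2). *Let $(\bar x,\bar u)$ be a strong local minimizer of the problem with endpoint constraint, with $\operatorname{int}C_K(\bar x(t))\neq\emptyset$ for all $t$. Let $y$ be a critical direction with $y(1)\in T^\flat_{K_1}(\bar x(1))$. Then assertions* (a)–(c) *of Theorem* 5.1 *hold with* (iii) *replaced by*
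$$-p(1)\in\lambda\nabla\varphi(\bar x(1))+\psi(1)+N_{K_1}(\bar x(1)),$$
*and with the additional requirement that $z(1)$ in* (b) *and $w(1)$ in* (c) *belong to $\operatorname{int}C_{K_1}(\bar x(1))$.*

*Proof.* For (c), add $\operatorname{dist}_{K_1}(x_i(1))=o(h_i)$ to $\varepsilon_i$ in (5). Then $\tilde x_i(1)=\xi_i+s_i(w(1)+o(1))$ with $K_1\ni\xi_i\to\bar x(1)$. By (3), $\tilde x_i(1)\in K_1$ for large $i$, and Step 3 above applies.

We turn to (a) and (b). If $\mathcal W$ contains no descent direction, the previous proof applies unchanged. Otherwise we claim that some $\zeta_1\in N^1_{K_1}(\bar x(1))$ satisfies
$$\langle\zeta_1,w(1)\rangle\ge0\qquad\text{for every descent direction }w\in\mathcal W.\tag{11}$$
Descent directions form an open set, since $\Sigma$ is compact. So $\mathcal W_0$ contains one, and it suffices to prove (11) on $\mathcal W_0$.

Lemmas 3.3 and 2.1 and formula (6), applied to a descent direction in $\mathcal W_0$, give processes that follow $y$, stay in $K$ and, for large $i$, are cheaper than $\bar x$. Rename them $(x_i,u_i)$. Let $X_i$ be the set of processes with $x(0)\in K_0$, $\rho(x)=0$ and $\varphi(x(1))\le\varphi(x_i(1))$, endowed with the metric
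$$d_i=\|x-x'\|_\infty+h_i\operatorname{meas}\{u\ne u'\}.$$
It is complete: a Cauchy sequence has a subsequence whose controls are eventually constant at a.e. $t$, and dominated convergence shows that the limit is a process.

Choose $\eta_i\to0+$ with $\operatorname{dist}_{K_1}(x_i(1))\le\eta_i^2h_i$. Ekeland's principle [4] gives $(\hat x_i,\hat u_i)\in X_i$, within $\eta_ih_i$ of $(x_i,u_i)$, which minimizes
$$\operatorname{dist}_{K_1}(x(1))+\eta_i\,d_i\big((x,u),(\hat x_i,\hat u_i)\big)$$
on $X_i$. By the choice of the metric, these processes still follow $y$. Hence $r_i=\operatorname{dist}_{K_1}(\hat x_i(1))=o(h_i)$. Also $r_i>0$ for large $i$, because $\hat x_i$ is cheaper than $\bar x$. Let $\xi_i\in K_1$ be nearest to $\hat x_i(1)$. Passing to a subsequence, we may assume that
$$(\hat x_i(1)-\xi_i)/r_i\to\zeta_1\in N^1_{K_1}(\bar x(1)).$$

Given a descent direction $w\in\mathcal W_0$, apply Lemma 3.3 to $(\hat x_i,\hat u_i)$ with $s_i=r_i^2$. The new processes lie at $d_i$-distance $O(s_i)$ from $(\hat x_i,\hat u_i)$. For large $i$ they stay in $K$ by Lemma 2.1 and are cheaper than $\hat x_i$, so they belong to $X_i$. Minimality gives
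$$r_i\le|\hat x_i(1)-\xi_i+s_iw(1)|+o(s_i)=r_i+s_i\langle\zeta_1,w(1)\rangle+o(s_i),$$
which proves (11).

Now repeat the separation in $\mathbb R^2\times C(\Sigma)$, with the extra coordinate $\langle\zeta_1,w(1)\rangle$. We obtain (10) with $\lambda\nabla\varphi(\bar x(1))$ replaced by $\lambda\nabla\varphi(\bar x(1))+\lambda_1\zeta_1$, where $\lambda_1\ge0$ and $(\lambda,\lambda_1,\pi)\ne0$. Step 2 then applies with
$$-p(1)=\lambda\nabla\varphi(\bar x(1))+\psi(1)+\lambda_1\zeta_1.$$
If $\lambda=0$ and $\psi=0$, then $\pi=0$, so $\lambda_1>0$ and $p(1)\ne0$. This proves (a). The arc $z$ of (b) satisfies $\langle\zeta_1,z(1)\rangle<0$ as well, so it again excludes $\lambda=0$. □
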